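# Near-Tight Sample Complexity of Safety Labeling with Memoryless Policies and Few Replanning Phases

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent must label $m$ regions as safe or unsafe from Bernoulli observations, and can move between any two regions in one step. We study the policy class of Raghavan and Johansson, in which the next region depends only on the time, the current region and the last observation. The labels may use all the data. Suppose the distances of the parameters from $1/2$ are bounded below, in unknown order, by $\beta_1,\dots,\beta_m\le 1/4$, with minimum $\beta_*$. Up to factors polylogarithmic in $m/\beta_*$, the number of samples that a single policy needs for error probability $\delta\le1/4$ is

$$\sum_{\ell=1}^m\min\{\beta_\ell^{-3},\beta_*^{-2}\}\,\ln(1/\delta).$$

For a single stationary policy it is $m\beta_*^{-2}\ln(1/\delta)$, and no choice of spectral gap does better. We also determine both complexities when the policy is redesigned in $R$ phases, up to a further factor $\ln(1/\delta)$. To this accuracy, for fixed $R$, gaps at least $\epsilon$ and $m\ge\epsilon^{-2}$, the worst-case loss against unrestricted sampling is $\epsilon^{-2/R}$ for stationary policies and $\epsilon^{-2/(R+2)}$ for time-varying ones. In this sense a clock is worth two phases. The lower bounds rest on a direct-sum theorem, which shows that the cubic costs of different regions add.

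**Keywords:** Safety of Autonomous Systems, Experiment Design, Thresholding Bandits, Lower Bounds

## 1. Introduction

An autonomous agent surveying an environment often runs a simple on-board policy, which a planner replaces only occasionally. Raghavan and Johansson (2026) model this for the task of labeling regions as safe or unsafe. Their admissible policies see the time, the current region and the last observation. They then restrict attention to stationary policies, maximize the spectral gap, and replan each time a region is labeled. Under mixing assumptions, they state a sample bound of order $\sum_\ell\beta_\ell^{-2}\ln(2m/\delta)$ times a mixing time, using up to $m$ phases. This raises two questions: how many phases does that rate require, and what is lost by stationarity?

With unrestricted sampling the task is a thresholding bandit (Locatelli et al., 2016), whose complexity is $H=\sum_\ell\beta_\ell^{-2}$ up to logarithms (Kaufmann et al., 2016). Limited replanning has been studied for batched algorithms (Agarwal et al., 2017; Tao et al., 2019; Tuynman and Degenne, 2025), and together with limited memory for regret (Huang et al., 2026). Batched lower bounds assume that sampling ignores the observations within a batch, so they do not cover policies that react at every step.

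The use of a clock to compensate for small memory goes back to Cover (1968). For a single coin of bias $\gamma$, Braverman et al. (2021) showed that $\gamma^{-3}$ tosses is the threshold, in the exponent, between logarithmically and polynomially many memory states. Braverman et al. (2020) proved direct-sum theorems for the memory needed to process several coins. In those problems the final decision is made from the small memory. In ours it uses all the data, and only the choice of the next coin is constrained.

We determine the sample complexity of both policy classes for every gap profile and every number $R$ of phases, when movement between regions is unrestricted. The bounds match up to powers of $\log(m/\beta_*)$ and, for $R\ge2$, one factor $\ln(1/\delta)$. The lower bounds hold even if the planner knows the gaps up to order and chooses its replanning times from the data.

The main new tool is Theorem 6. The single-coin exponent suggests that a policy needs about $\gamma^{-3}$ steps to notice that a region is harder than its gap-$\gamma$ neighbors. But a policy has $m$ positions in which to store information, and might test many regions at once. The theorem shows that this saves only logarithmic factors. Its proof extends the spread and second-moment argument of Paterson et al. (2009) for the maximum overhang problem. We combine it with a chain of increasingly hard instances, as is customary for batched bandits.

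Section 2 sets up the problem. Section 3 gives the algorithm and the upper bound. Section 4 proves the lower bounds and compares the policy classes, and Section 5 lists what remains open.

## 2. Problem Formulation

### 2.1. Model

There are $m\ge2$ regions, with unknown parameters $p\in[0,1]^m$. Region $\ell$ is `SAFE` if $p_\ell>1/2$ and `UNSAFE` if $p_\ell<1/2$. At time $t\ge1$ the agent is in region $X_t$ and observes a fresh sample $Y_t\sim\mathrm{Ber}(p_{X_t})$.

An *admissible* policy is a sequence of maps $\pi_t$ from pairs (region, observation) to distributions on regions. It draws $X_{t+1}\sim\pi_t(X_t,Y_t)$, starting from a fixed dummy pair $(X_0,Y_0)$. It is *stationary* if $\pi_t$ does not depend on $t$. We denote the two classes by $\Pi_{\rm adm}$ and $\Pi_{\rm stat}$, and let $\bullet$ stand for either subscript.

**Definition 1** *An $R$-phase algorithm over $\Pi_\bullet$ with budget $n$ has stopping times $0=T_0\le T_1\le\dots\le T_R=n$. At time $T_{r-1}$ it chooses a policy in $\Pi_\bullet$, which draws $X_t$ for $T_{r-1}<t\le T_r$. At time $n$ it outputs all labels. The stopping times, policies and labels may depend on the entire history and on an independent random seed.*

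We allow any labeling rule. The rule of Raghavan and Johansson, read literally, fires at the first visit to a region, since then $\hat p(1-\hat p)=0$. We use their model but none of their bounds.

### 2.2. Problem Description

For a *profile* $\beta\in(0,1/4]^m$, let $\mathcal P(\beta)$ be the set of $p$ that, after some reordering, satisfy $|p_\ell-1/2|\ge\beta_\ell$ for all $\ell$. Put

$$\beta_*=\min_\ell\beta_\ell,\qquad \lambda=\log_2(m/\beta_*)\ge3,\qquad H=\sum_\ell\beta_\ell^{-2}.$$

Throughout, $\delta\in(0,1/4]$, and $C$ denotes a universal constant that may change from line to line.

**Problem 1** *Find the least budget $n_R^\bullet(\beta,\delta)$ for which some $R$-phase algorithm over $\Pi_\bullet$ labels all regions correctly with probability at least $1-\delta$, for every $p\in\mathcal P(\beta)$.*

To state the answer, define the costs $c^{\rm stat}(\gamma,\theta)=\theta$ and $c^{\rm adm}(\gamma,\theta)=\min\{\gamma^{-3},\theta\}$, and let

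$$H_R^\bullet=\min_{0=\theta_0\le\theta_1\le\dots\le\theta_R=\beta_*^{-2}}\ \sum_{r=1}^R\ \sum_{\ell:\ \beta_\ell^{-2}>\theta_{r-1}}c^\bullet(\beta_\ell,\theta_r).\tag{1}$$

Phase $r$ is meant to remove the regions with $\beta_\ell^{-2}\le\theta_r$, and $c^\bullet$ is what each region still present costs in that phase. In particular,

$$H_1^{\rm stat}=m\beta_*^{-2},\qquad H_1^{\rm adm}=\sum_\ell\min\{\beta_\ell^{-3},\beta_*^{-2}\}.$$

Always $H_R^\bullet\ge H$. For $R\ge\lfloor\lambda\rfloor$, the choice $\theta_r=\min\{4^r,\beta_*^{-2}\}$ for $r\geq1$ gives $H_R^\bullet\le6H$.

**Problem 2** *How large can $H_R^\bullet/H$ be when all gaps are at least $\epsilon$?*

## 3. Algorithm

A time-varying policy can use its position as memory. We first make this precise, then build a small test for the size of a gap, and finally give the algorithm.

A *$W$-state controller* on a set $G$ of regions has states $(\ell,\sigma)\in G\times\{1,\dots,W\}$. In round $t$ it samples its current region $\ell$. It then draws its next state from a law that depends on $t$, $\ell$, $\sigma$ and the observation.

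**Proposition 2** *If $G\subset\mathcal I$ and $|\mathcal I|\ge(2W+1)|G|$, an admissible policy confined to $\mathcal I$ can simulate any $W$-state controller on $G$, using one initial step and $2W$ steps per round.*

**Proof** Assign to each state $(\ell,\sigma)$ two regions $[\ell,\sigma,0]$ and $[\ell,\sigma,1]$ in $\mathcal I\setminus G$, all distinct. Round $t$ starts at $[\ell,\sigma,t\bmod2]$ and consists of $W$ slots of two steps each.

In slot $\sigma$, an agent at $[\ell,\sigma,t\bmod 2]$ moves to $\ell$ and takes an observation. Its position now determines $\ell$, and the time determines $t$ and $\sigma$. It can therefore draw the next state $(\ell',\sigma')$ and move to $[\ell',\sigma',(t+1)\bmod2]$. An agent anywhere else stays in place during the slot. ■

The next test follows Braverman et al. (2021) in running a recursion without storing its stack. We give a self-contained version with only logarithmic losses.

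**Lemma 3** *Let $k\ge8$ and $1\le J\le k$ be integers. There is a time-varying randomized automaton with $O(k^5)$ states that reads $L_J\in[k^{3J},e^2k^{3J}]$ samples of $\mathrm{Ber}(p)$ and has the following property. Except with probability $3e^{-k/4}$, it passes if $|p-1/2|\le k^{1-J}/4$ and fails if $|p-1/2|\ge k^{1-J}$.*

**Proof** We define procedures $\mathrm{Add}_j(z)$ for $z\in k^j\mathbb Z\cap[0,k^{j+3})$. The procedure $\mathrm{Add}_0(z)$ reads a sample $Y$ and returns $z+2Y-1$. For $j\ge1$, $\mathrm{Add}_j(z)$ repeats the following $k^2$ times:

- Write $z=ak^{j+2}+z'$ with $a\in\mathbb Z$ and $0\le z'<k^{j+2}$.
- Replace $z$ by $ak^{j+2}+\mathrm{Add}_{j-1}(z')$.
- Abort the whole test if $z\notin[-k^{j+2},(k+1)k^{j+2})$.

It then rounds $z$ at random to an adjacent multiple of $k^j$, preserving the mean, and returns the result. The test passes if $\mathrm{Add}_J(0)$ does not abort and returns a value of modulus at most $k^{J+1}$.

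*States and length.* Give each repetition $k+2$ time slots of length $L_{j-1}$, one for each $a\in\{-1,\dots,k\}$. The subcall runs in slot $a$. During that slot the time determines $a$, so only the state of the subcall is stored. In the other slots the automaton ignores the samples. It stores $j$, the value $z\in k^{j-1}\mathbb Z$, and a bit saying whether the repetition is done.

Level $0$ thus has $k^3$ states, each further level adds $2(k+2)k^3$, and one more state records an abort. Also $L_0=1$ and $L_j=k^2(k+2)L_{j-1}$. This gives the stated bounds.

*Correctness.* Consider the recursion without the abort rule. During a call of level $j$, the change in $z$ is made of $k^{2j}$ independent signs of mean $2p-1$ and, for each $1\le i\le j$, of $k^{2(j-i)}$ rounding errors. Each such error is conditionally centered and lies in an interval of length $k^i$. The squared ranges sum to $(4+j)k^{2j}\le2k^{2j+1}$. By the maximal Azuma–Hoeffding inequality, the centered change reaches modulus $x$ with probability at most $2\exp(-x^2/k^{2j+1})$.

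If $|p-1/2|\le k^{1-J}/4$, the drift in a level-$j$ call is at most $k^{j+1}/2$. An abort requires a change larger than $k^{j+2}$ in one of at most $k^{2k}$ calls. It therefore has probability at most $2k^{2k}e^{-k^3/4}\le e^{-k/4}$. The output exceeds $k^{J+1}$ in modulus with probability at most $2e^{-k/4}$.

If $|p-1/2|\ge k^{1-J}$, the total drift has modulus at least $2k^{J+1}$. The test then passes with probability at most $2e^{-k}$. ■

For a cap $J^*\le k$, the controller $\mathrm{Tour}(G,J^*)$ visits the regions of $G$ cyclically. During a visit it runs tests $J=1,2,\dots$ on the current region, and it leaves after the first failure or after test $J^*$. Test $J$ starts when the number of elapsed rounds is a multiple of $L_J$, and lasts $L_J$ rounds. This controller has $W=O(k^6)$ states, with the same $W$ for every cap.

---

**Algorithm 1** Phased labeling

**Require:** $m,n,R,\delta,\beta_*$. Put $k=\lceil C_0\lambda\rceil$ for a large universal $C_0$, $u_0=\lceil k\ln(1/\delta)\rceil$ and $u=16u_0$. Let the active set $\mathcal I$ contain all regions.

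Run $R$ phases of $\lfloor n/R\rfloor$ steps each, as follows.

1. Explore.
   - Over $\Pi_{\rm stat}$, draw every position uniformly from $\mathcal I$.
   - Over $\Pi_{\rm adm}$ with $|\mathcal I|\le2W$, cycle through $\mathcal I$.
   - Over $\Pi_{\rm adm}$ with $|\mathcal I|>2W$, split $\mathcal I$ into at most $4W+2$ groups of size at most $|\mathcal I|/(2W+1)$. Give each pair of a group $G$ and a cap $J^*\le k$ an equal block of time. In that block, simulate $\mathrm{Tour}(G,J^*)$ by Proposition 2.
2. Label. Suppose that, for some $1\le i\le k$, an active region has at least $4^iu_0$ samples, and the mean of its first $4^iu_0$ samples is farther than $2^{-i}$ from $1/2$. Label it by the side on which that mean lies, and remove it from $\mathcal I$.

---

The algorithm knows only the smallest gap, and it does not revisit labeled regions while any region is active.

**Proposition 4** *Let $R\le\lambda$ and $n\ge C\lambda^{21}H_R^\bullet\ln(1/\delta)$. For every $p\in\mathcal P(\beta)$, Algorithm 1 labels all regions correctly with probability at least $1-\delta$.*

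**Proof** Order the regions so that $g_\ell:=|p_\ell-1/2|\ge\beta_\ell$. By Hoeffding's inequality, except with probability $2mke^{-2u_0}$, each mean in step 2 is within $2^{-i}$ of its parameter. On this event all labels are correct. Taking the least $i$ with $2^{1-i}<g_\ell$ also shows that region $\ell$ is labeled once it has $ug_\ell^{-2}$ samples.

Let $(\theta_r)$ attain (1). We show by induction that after phase $r$ every active region has $g_\ell^{-2}>\theta_r$. For $r=R$ this means that no region is active. Write $\theta=\theta_r$. We may assume $\theta\ge1$, since $g_\ell^{-2}\geq4$. The induction hypothesis gives

$$\sum_{\ell\in\mathcal I}c^\bullet(g_\ell,\theta)\le H_R^\bullet,\qquad\theta\le H_R^\bullet .$$

It suffices that each active region receives $u\min\{g_\ell^{-2},\theta\}$ samples in the phase.

Under uniform sampling, each active region has expected count at least $8u\theta$. By Chernoff's bound it falls short with probability at most $e^{-u}$. Cycling through at most $2W$ regions also gives enough samples.

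In the remaining case, fix a group $G$ and the least $J^*\geq1$ with $k^{3J^*}\ge\theta$. Call a visit *regular* if none of its tests makes an error excluded by Lemma 3. Let $J$ be the last test of a regular visit to $\ell$.

- Either $J=J^*$, or test $J$ failed and so $g_\ell>k^{1-J}/4$. In both cases the visit collects at least $k^{3J}\ge\min\{g_\ell^{-2},\theta\}$ samples.
- Either $J=1$ or test $J-1$ passed, so $g_\ell<k^{2-J}$. Also $k^{3J}\le k^3\theta$. The visit therefore lasts at most $\sum_{j\le J}2L_j\le15k^6\min\{g_\ell^{-3},\theta\}$ rounds.

Any visit, regular or not, lasts at most $15k^6\theta$ rounds.

Given the past, a visit is irregular with probability at most $\eta=3ke^{-k/4}$. The first $2u$ cycles through $G$ thus contain $u$ irregular visits with probability at most

$$\binom{2um}{u}\eta^u\le(2em\eta)^u\le e^{-u}.$$

Otherwise every region of $G$ has at least $u$ regular visits, and these cycles take at most $45k^6uH_R^{\rm adm}$ rounds. A block simulates at least $n/(CRW^2k)$ rounds, which is enough.

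The total failure probability is at most $2mke^{-2u_0}+Rme^{-u}\le\delta$. ■

## 4. Analysis

We first bound how strongly the agent's position can depend on all parameters together. We then turn this into a bound on visit counts, and from there into a bound on sample complexity.

Fix an admissible policy, a law for $X_1$, parameters $p\in[1/4,3/4]^m$, a horizon $L$ and a region $y$. Define

$$\mu=\mathbb P(X_{L+1}=y),\qquad q_t(\ell)=\mathbb P(X_t=\ell).$$

Let $v_t(\ell)$ be the probability of $X_{L+1}=y$ starting from $X_t=\ell$. Let $v_t(\ell,b)$ be the same probability starting from $X_t=\ell$, $Y_t=b$. Put

$$d_t(\ell)=v_t(\ell,1)-v_t(\ell,0),\qquad S(\ell)=\sum_{t=1}^Lq_t(\ell)\,|d_t(\ell)|.$$

Suppose $p'$ differs from $p$ only in coordinate $\ell$, and let primes denote probabilities under $p'$. Telescoping $\mathbb E'[v_{t+1}(X_{t+1})-v_t(X_t)]$ gives

$$\mu'-\mu=(p'_\ell-p_\ell)\sum_{t=1}^Lq'_t(\ell)\,d_t(\ell).\tag{2}$$

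In particular $|\partial\mu/\partial p_\ell|\le S(\ell)$.

**Lemma 5** $\ \|S\|_2\le13\,L^{1/3}\mu\ln^{2/3}(1/\mu)$.

**Proof** We may assume $\mu>0$, since otherwise $S=0$. The sequence $\mu,\ v_1(X_1),\ v_1(X_1,Y_1),\ v_2(X_2),\dots$ is a martingale that ends at $\mathbf 1\{X_{L+1}=y\}$. Pass from the law of $v_t(X_t)$ to that of $v_t(X_t,Y_t)$ one region at a time. This gives a finite sequence of laws on $[0,1]$, increasing in convex order, from the point mass at $\mu$ to $\mathrm{Ber}(\mu)$.

For each $(t,\ell)$, one step of this sequence splits a mass $q=q_t(\ell)$ at $v=v_t(\ell)$ into two points at distance $|d|=|d_t(\ell)|$. If $v=0$ then $d=0$, and we omit that step.

For a law $\nu$, write $\bar\nu(x)=\nu((x,1])$ and define

$$\Phi(\nu)=\int x\ln x\,d\nu(x),\qquad\Psi(\nu)=\int_0^12x\,\bar\nu(x)^2dx .$$

Along the sequence, $\Phi$ never decreases, and its total increase is $\mu\ln(1/\mu)$. The functional $\Psi$ equals $\mu^2$ at both ends.

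For consecutive laws $\nu,\nu'$, put $D=\int_0^12x(\bar\nu'-\bar\nu)^2dx$. Then

$$\Psi(\nu')-\Psi(\nu)+D=2\int\psi\,d(\nu'-\nu),\qquad\psi(x)=\int_0^x2z\,\bar\nu'(z)\,dz .$$

The derivative $\psi'$ has only downward jumps. Between them its slope is $2\bar\nu'(x)\le2\mu/x$, by Markov's inequality. Hence $2\mu x\ln x-\psi(x)$ is convex, and

$$\Psi(\nu')-\Psi(\nu)+D\le4\mu\,(\Phi(\nu')-\Phi(\nu)).$$

Summing over all steps gives $\sum D\le4\mu^2\ln(1/\mu)$.

In a splitting step, let the upper point $v_+$ receive the fraction $w\in[1/4,3/4]$ of the mass. On the interval $(v,v_+)$, which has length $(1-w)|d|$, we have $\bar\nu'-\bar\nu=qw$. Thus $D\ge\frac3{32}q^2v|d|$. Also $v_+\le4v$, so $(x\ln x)''\ge1/(4v)$ between the two points, and $\Phi$ increases by at least $\frac3{128}qd^2/v$. Therefore

$$\sum_{t,\ell}q^2v|d|\le43\mu^2\ln\frac1\mu,\qquad\sum_{t,\ell}\frac{qd^2}{v}\le43\mu\ln\frac1\mu .$$

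By Cauchy–Schwarz, $\sum_{t,\ell}(q|d|)^{3/2}\le43\mu^{3/2}\ln(1/\mu)$. Hölder's inequality in $t$ then gives

$$\sum_\ell S(\ell)^{3/2}\le43L^{1/2}\mu^{3/2}\ln(1/\mu).$$

The claim follows from $\|S\|_2\le\|S\|_{3/2}$ and $43^{2/3}<13$. ■

Let $N_\ell$ be the number of visits to $\ell$ at times $1,\dots,n$. The next theorem compares $m$ different environments, each with one altered region. It bounds how well a single policy can favor the altered region in all of them.

**Theorem 6 (Direct sum)** *Let $p\in[1/4,3/4]^m$ and $0<\gamma\le1/4$. For each $\ell$, let $p^\ell\in[1/4,3/4]^m$ differ from $p$ only in coordinate $\ell$, and by at most $\gamma$. Write $\mathbb E^\ell$ for expectation under $p^\ell$. For every admissible policy, every law of $X_1$ and every $s\ge0$,*

$$\sum_{\ell=1}^m-\ln\mathbb E^\ell e^{-sN_\ell}\le14sn+Cn\gamma^3\ln^2(m/\gamma).$$

*For a stationary policy the sum is at most $6sn$.*

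**Proof** *Stationary policies.* The time of the first visit to $\ell$ has the same law under $p$ and $p^\ell$. Condition on this time being $n-t+1$. Let $\xi_1,\xi_2,\dots$ be independent return times to $\ell$, truncated at $t$. Then $N_\ell$ is distributed as the first $j$ with $\xi_1+\dots+\xi_j\ge t$, so Wald's identity gives $t\le\mathbb EN_\ell\,\mathbb E\xi_1\le2t$. The same holds under $p^\ell$.

Now $\mathbb E\xi_1=p_\ell a_1+(1-p_\ell)a_0$, with $a_0,a_1\geq0$ independent of $p_\ell$. So this mean changes by a factor of at most $3$, and $\mathbb E^\ell N_\ell\le6\,\mathbb EN_\ell$. Jensen's inequality and $\sum_\ell N_\ell=n$ complete this case.

*Admissible policies.* For any law $Q^\ell$ on trajectories, the Gibbs variational inequality states that

$$-\ln\mathbb E^\ell e^{-sN_\ell}\le s\,\mathbb E_{Q^\ell}N_\ell+\mathrm{KL}(Q^\ell\|\mathbb P^\ell).\tag{3}$$

Put $\zeta=\gamma^6/m^2$ and $L_0=(26\gamma)^{-3}\ln^{-2}(1/\zeta)$. Since $\ln(1/\zeta)\le6\ln(m/\gamma)$, it suffices to bound the sum by $14sn+40n/L_0$.

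If $L_0<1$, take $Q^\ell=\mathbb P$. Each visit to $\ell$ contributes at most $\frac{16}3\gamma^2\le1$ to the divergence, so the sum is at most $sn+n$. Otherwise put $L=\lfloor L_0\rfloor$ and $\kappa=13L^{1/3}\ln^{2/3}(1/\zeta)$. Then $\kappa\gamma\le1/2$ and $m^2L^2\zeta\le1$.

Consider a window of $L$ steps that starts from any fixed time and position. Renumber its times as $1,\dots,L+1$. Let $q_t$ and $q_t^\ell$ be the laws of the position under $p$ and $p^\ell$.

*Step 1: one altered region changes these laws by a bounded factor.* For $x\in[0,1]$ we have $x\ln^{2/3}(1/x)\le(x+\zeta)\ln^{2/3}(1/\zeta)$. Apply Lemma 5 with horizon $t-1$, at every point of the segment from $p$ to $p^\ell$. It gives $|\partial\ln(q_t(y)+\zeta)/\partial p_\ell|\le\kappa$. Integrating, for all $y$ and $t\le L+1$,

$$q_t^\ell(y)\le2q_t(y)+\zeta,\qquad q_t(y)\le2q_t^\ell(y)+\zeta.\tag{4}$$

*Step 2: the endpoint divergences have a bounded sum.* Write $\mu_y=q_{L+1}(y)$ and $\mu^\ell_y=q^\ell_{L+1}(y)$. Let $S_y$ be the vector of Lemma 5 for endpoint $y$, computed under $p$. Call $y$ *heavy* if $\mu_y\ge2\zeta$.

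For heavy $y$, (4) gives $\mu_y^\ell\ge\mu_y/4$, and Lemma 5 gives $\|S_y\|_2\le\kappa\mu_y$. By (2) and (4),

$$|\mu_y^\ell-\mu_y|\le2\gamma S_y(\ell)+L\zeta .$$

The same vector $S_y$ serves for all $m$ alternatives, so

$$\sum_\ell(\mu_y^\ell-\mu_y)^2\le8\gamma^2\kappa^2\mu_y^2+2mL^2\zeta^2\le2\mu_y^2+mL^2\zeta\mu_y .$$

Write $\mathrm{KL}(\mu\|\mu^\ell)=\sum_y\big[\mu_y\ln(\mu_y/\mu_y^\ell)-\mu_y+\mu_y^\ell\big]$. Each term is at most $(\mu_y^\ell-\mu_y)^2/\mu_y^\ell$. Summed over $\ell$ and heavy $y$, the terms therefore contribute at most $8+4m^2L^2\zeta\le12$.

For any other $y$, we have $\mu_y^\ell\le5\zeta$ by (4). Also $\mu_y\le3^L\mu_y^\ell$, because each observation has likelihood ratio at most $3$. The term is thus at most $8L\zeta$, and all such terms together contribute at most $8$. Hence

$$\sum_\ell\mathrm{KL}(\mu\|\mu^\ell)\le20.\tag{5}$$

*Step 3: joining the windows.* Define $Q^\ell$ as follows. Draw the positions at times $1,L+1,2L+1,\dots$, up to time $n+1$, from their law under $p$. Given these, draw the rest of the trajectory from its conditional law under $p^\ell$. This is well defined, since $\mathbb P$ and $\mathbb P^\ell$ have the same support.

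The starting position of each window has the same law under every $Q^\ell$. The chain rule and (5) therefore give

$$\sum_\ell\mathrm{KL}(Q^\ell\|\mathbb P^\ell)\le20\lfloor n/L\rfloor\le40n/L_0 .$$

Given its starting position, a complete window has at most $4\sum_{t\le L}q_t^\ell(\ell)+2m\zeta L$ expected visits to $\ell$ under $Q^\ell$. The first term accounts for heavy endpoints, and the second for the others. By (4), the sum over $\ell$ is at most $14L$. For a final incomplete window of length $L'$, (4) bounds the corresponding sum by $3L'$. Thus $\sum_\ell\mathbb E_{Q^\ell}N_\ell\le14n$, and summing (3) completes the proof. ■

We will use both cases in one form. If $\gamma\ge\beta_*$, $K\ge1$ and $\theta>0$, every policy in $\Pi_\bullet$ satisfies

$$\sum_\ell-\ln\mathbb E^\ell e^{-KN_\ell/\theta}\le\frac{CK\lambda^2n}{c^\bullet(\gamma,\theta)}.\tag{6}$$

The terms are nonnegative, so the sum may be restricted to any set of regions.

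**Theorem 7 (Sample complexity)** *For both policy classes, all $m\ge2$, $\beta\in(0,1/4]^m$, $\delta\in(0,1/4]$ and $R\ge1$,*

$$\frac{H_R^\bullet}{C\lambda^{8}}\ \le\ n_R^\bullet(\beta,\delta)\ \le\ C\lambda^{21}H_R^\bullet\ln(1/\delta).$$

*For one phase, moreover, $n_1^\bullet(\beta,\delta)\ge H_1^\bullet\ln(1/\delta)/(C\lambda^3)$.*

**Proof** Suppose first that $R>\lambda$, so that $H\le H_R^\bullet\le H^\bullet_{\lfloor\lambda\rfloor}\le6H$. Proposition 4 with $\lfloor\lambda\rfloor$ phases gives the upper bound. For the lower bound, take $p_\ell=1/2+\beta_\ell$ and compare with the instance in which $p_\ell$ is reflected about $1/2$. The chain rule and data processing give

$$\mathbb EN_\ell\cdot\mathrm{kl}(p_\ell,1-p_\ell)\ge\mathrm{kl}(\delta,1-\delta),$$

where $\mathrm{kl}$ is the Bernoulli divergence (Kaufmann et al., 2016). Hence any adaptive algorithm needs $n\ge H\ln(1/\delta)/C$.

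Now let $R\le\lambda$. The upper bound is Proposition 4. For the lower bounds, round each $\beta_\ell$ up to a power of two, keeping the original $\lambda$. This shrinks $\mathcal P(\beta)$. It decreases $H_R^\bullet$ by a factor of at most $8$, because thresholds $\theta_r$ for the rounded profile give thresholds $\min\{4\theta_r,\beta_*^{-2}\}$ for the original one. We may therefore assume that the gaps take at most $\lambda$ values. Fix an index $*$ with the smallest gap, and drop the superscript $\bullet$.

*One phase.* Some gap value $\gamma$, of multiplicity $a$, satisfies $a\,c(\gamma,\beta_*^{-2})\ge H_1/\lambda$. Set $p_\ell=1/2+\beta_\ell$ for $\ell\ne*$, and $p_*=1/2+\gamma$. The set $A=\{\ell:p_\ell=1/2+\gamma\}$ has at least $a$ elements.

For $\ell\in A$, replacing $p_\ell$ by $1/2\pm\beta_*$ gives two instances in $\mathcal P(\beta)$ with different labels. A successful algorithm distinguishes them with both errors at most $\delta$. The Bhattacharyya coefficient $\sum\sqrt{\mathbb P^+\mathbb P^-}$ of their history laws is therefore at most $2\sqrt{\delta(1-\delta)}\le\delta^{1/10}$.

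Let $p^\ell$ be $p$ with coordinate $\ell$ replaced by $1/2$. The same coefficient equals

$$\mathbb E^\ell(1-4\beta_*^2)^{N_\ell/2}\ \ge\ \mathbb E^\ell e^{-3\beta_*^2N_\ell}.$$

Apply (6) for each value of the seed, and average using the convexity of $-\ln$. This gives

$$\frac a{10}\ln\frac1\delta\le\frac{C\lambda^2n}{c(\gamma,\beta_*^{-2})},$$

which is the one-phase bound.

*Several phases: choice of scales.* Put $M=H_R/(2R)$ and $\theta_0=0$. Let $\theta_r$ be the largest $\theta\le\beta_*^{-2}$ such that

$$\sum_{\ell:\ \beta_\ell^{-2}>\theta_{r-1}}c(\beta_\ell,\theta)\le M .$$

The sequence $(\theta_r)$ is nondecreasing. It satisfies $\theta_R<\beta_*^{-2}$, since otherwise (1) would give $H_R\le RM$. By continuity, equality holds above at each $\theta_r$. Hence for each $r$ there is a gap value $\gamma_r$, of multiplicity $a_r$, with

$$\gamma_r^{-2}>\theta_{r-1},\qquad a_r\,c(\gamma_r,\theta_r)\ge M/\lambda.\tag{7}$$

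*Several phases: the hidden region.* Assign the gaps to the regions by a uniform random permutation. Let $I$ be the region that receives index $*$. Give every other region the parameter $1/2$ plus its gap, and write $\mathbb P_z$ for the joint law when $p_I=1/2+z$.

Put $\eta=2^{-10}R^{-3}$. Let $\mathcal E_r$ be the event that, for every $j\le r$, region $I$ is visited at most $\eta\theta_j$ times in phase $j$.

Let $\phi\in[0,1]$ be a function of the permutation and the history up to $T_r$ that vanishes outside $\mathcal E_r$. Realize the observations at $I$ as successive terms of an i.i.d. sequence. Then $\phi$ depends only on the first $\lfloor R\eta\theta_r\rfloor$ terms and on randomness whose law does not involve $z$. For $|z|,|z'|\le1/4$, Pinsker's inequality gives

$$|\mathbb E_z\phi-\mathbb E_{z'}\phi|\le|z-z'|\sqrt{\tfrac83R\eta\theta_r}\le\frac{|z-z'|\sqrt{\theta_r}}{19R}.\tag{8}$$

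Suppose the policy chosen at $T_{r-1}$ were left running until time $n$, with $p_I=1/2+\beta_*$. Let $\phi_r$ be the probability that it would visit $I$ more than $\eta\theta_r$ times. This is a function of the permutation and the history up to $T_{r-1}$. Ending the phase earlier can only reduce the count. By (7) and (8),

$$\mathbb P_{\beta_*}(\mathcal E_{r-1}\setminus\mathcal E_r)\le\mathbb E_{\beta_*}[\phi_r\mathbf 1_{\mathcal E_{r-1}}]\le\mathbb E_{\gamma_r}\phi_r+\frac1{19R}.$$

Under $\mathbb P_{\gamma_r}$, condition on the parameter vector $p$ and on the history up to $T_{r-1}$. By symmetry, $I$ is uniform on $A=\{\ell:p_\ell=1/2+\gamma_r\}$, and $|A|\ge a_r$. For $\ell\in A$, let $p^\ell$ be $p$ with coordinate $\ell$ replaced by $1/2+\beta_*$. Any nonnegative random variable $N$ satisfies

$$(1-e^{-1})\,\mathbb P(N>b)\le1-\mathbb Ee^{-N/b}\le-\ln\mathbb Ee^{-N/b}.$$

So (6), with $K=1/\eta$, and (7) give

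$$\mathbb E_{\gamma_r}\phi_r\le\frac{C\lambda^2n}{\eta\,a_r\,c(\gamma_r,\theta_r)}\le\frac{CR^4\lambda^3n}{H_R}.$$

If $n\le H_R/(C'R^5\lambda^3)$ for a large enough universal $C'$, this is at most $1/(19R)$. Summing over $r$ gives $\mathbb P_{\beta_*}(\mathcal E_R)\ge1-2/19$.

For a successful algorithm, the event that $\mathcal E_R$ holds and $I$ is labeled `SAFE` thus has $\mathbb P_{\beta_*}$-probability at least $3/4-2/19$. By (8) and $\theta_R<\beta_*^{-2}$, its $\mathbb P_{-\beta_*}$-probability is at least $3/4-4/19>1/4$. Under $\mathbb P_{-\beta_*}$ the instance lies in $\mathcal P(\beta)$ and that label is wrong, a contradiction. Since $R\le\lambda$, the lower bound follows. ■

Theorem 7 answers Problem 1 up to the stated factors. The following corollary answers Problem 2.

**Corollary 8** *Let $0<\epsilon\le1/4$. Put $b=0$ for $\Pi_{\rm stat}$ and $b=2$ for $\Pi_{\rm adm}$, and let $\rho_R=\min\{m^{1/R},\epsilon^{-2/(R+b)}\}$. Then*

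$$\frac{\rho_R}{64R}\ \le\ \sup_{\beta\in[\epsilon,1/4]^m}\frac{H_R^\bullet}{H}\ \le\ R\rho_R .$$

**Proof** *Upper bound.* Write $h_\ell=\beta_\ell^{-2}$, sorted in decreasing order. We give two choices of thresholds, and for each we show that every phase costs at most $\rho H$.

For $\rho=m^{1/R}$, take $\theta_r=h_{\lceil\rho^{R-r}\rceil}\le H/\rho^{R-r}$. At most $\rho^{R-r+1}$ regions appear in phase $r$, and each costs at most $\theta_r$.

For $\rho=\epsilon^{-2/(R+b)}$, take $\theta_r=\min\{\rho^{r+b},h_1\}$. A region that appears in phase $r\ge2$ costs at most $\rho\theta_{r-1}\le\rho h_\ell$. In the first phase it costs at most $\rho$ when $b=0$, and at most $\min\{h_\ell^{3/2},\rho^3\}\le\rho h_\ell$ when $b=2$.

*Lower bound.* Let $\rho=\min\{m^{1/R},(4\epsilon)^{-2/(R+b)}\}$, so that $\rho\ge\max\{1,\rho_R/16\}$. Put $\tau_j=16\rho^{j+b}$ for $0\le j\le R$. Give region $\ell$ the value $\beta_\ell^{-2}=\tau_j$, where $j\leq R$ is the largest index with $\ell\le m\rho^{-j}$. Then $\beta\in[\epsilon,1/4]^m$ and $H\le(R+1)m\tau_0$.

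For any thresholds, let $r\ge1$ be the first index with $\theta_r\ge\tau_r$. Then $\theta_{r-1}<\tau_{r-1}$. So phase $r$ contains at least $m\rho^{1-r}/2$ regions with $\beta_\ell^{-2}\ge\tau_{r-1}$. Each of them costs at least $\tau_r$; when $b=2$ this uses $\tau_{r-1}^{3/2}\ge\tau_r$. Hence $H_R^\bullet\ge\rho m\tau_0/2$, and $H_R^\bullet/H\geq\rho/(2R+2)$. ■

Table 1 summarizes the results.

| Sampling | One phase, per unit of $\ln(1/\delta)$ | Worst-case loss with $R$ phases |
|---|---|---|
| Stationary | $m\beta_*^{-2}$ | $\min\{m^{1/R},\epsilon^{-2/R}\}$ |
| Admissible | $\sum_\ell\min\{\beta_\ell^{-3},\beta_*^{-2}\}$ | $\min\{m^{1/R},\epsilon^{-2/(R+2)}\}$ |
| Unrestricted | $\sum_\ell\beta_\ell^{-2}$ | $1$ |

*Table 1: Sample complexities up to powers of $\lambda$. The last column is for fixed $R$ and gaps at least $\epsilon$, and also ignores a factor $\ln(1/\delta)$.*

The following comparisons hold up to the same factors.

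- **Spectral design.** Uniform sampling of the active regions attains the stationary row. With a given number of phases, tuning the spectral gap or the stationary distribution cannot improve on it.
- **A clock can save a factor $m$.** Take one gap equal to $\epsilon$, all others equal to $1/4$, and $m\le\epsilon^{-2}$. One time-varying policy needs about $\epsilon^{-2}$ samples, while one stationary policy needs about $m\epsilon^{-2}$.
- **A clock can save nothing.** Take one gap equal to $\epsilon\le1/8$ and all others equal to $\epsilon^{2/3}$. Every single admissible policy needs about $m\epsilon^{-2}$ samples, although unrestricted sampling needs only $\epsilon^{-2}+m\epsilon^{-4/3}$.

## 5. Conclusion and Future Work

We determined, up to logarithmic factors, how many samples memoryless policies need to label an environment with any given number of phases. A single stationary policy is no better than uniform sampling. A time-varying policy can adapt without a planner, but it pays a cubic price for each region that it recognizes as easy, and these prices add. For $m\ge\epsilon^{-2}$, this ability is worth two phases in the worst case.

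Three limitations remain. The powers of $\lambda$ are far from matching, and Algorithm 1 is meant to establish the rate rather than to be deployed. For $R\ge2$ our bounds differ by a factor $\ln(1/\delta)$. Finally, the upper bound uses unrestricted movement and stores information by visiting unlabeled regions. The lower bounds remain valid on any movement graph, but we have not determined the complexity with restricted movement or with a cost for unsafe visits.
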